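# Step-Size Thresholds and Activation Orders for Incremental Least Squares Over Sensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper sharpens the convergence theorem of You, Song and Qiu for the constant-step incremental least squares (LS) algorithm with temporal averaging. Under uniform i.i.d. activation and for $1\le p<2$, we identify a step size $\alpha_p$ below which every sensor has error $o(t^{-1+1/p})$ almost surely. If no single sensor is indispensable, then for almost all measurements this rate fails at $\alpha_p$ and above. In that case $\alpha_1$ is the exact boundary of almost sure convergence. We then construct one data-independent random activation that gives the same rate below $\alpha_p$ for every $p\ge1$. For step sizes below $2/\max_i\|H_i\|^2$, where $H_i$ are the observation matrices, a fixed activation sequence works for all problems if and only if it is normal. In that range, given a bound on the contraction of one sweep, the best rate of a data-independent activation is exactly $(\log t)/t$. All rates are asymptotic for a fixed problem.

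**Keywords:** Distributed estimation, least squares, incremental algorithm, random matrix products, discrepancy.

## 1. INTRODUCTION

A sensor network can solve an LS problem without a fusion center by circulating one vector, which each visited sensor corrects using its own measurement. With a constant step size this vector generally keeps oscillating. You et al. [2014] let each sensor average the vectors it receives. Their Theorem 4 shows that these averages converge to the LS estimate, almost surely and in mean, if the activation is uniform i.i.d. and the step size is small enough. It gives neither the admissible step sizes nor a rate, and it does not treat other activations.

Explicit guarantees for averaged constant-step methods mostly rest on second moments. They give errors of order $t^{-1/2}$ in the range of mean-square stability [Bach and Moulines 2013, Défossez and Bach 2015, Epperly et al. 2024]. Larger steps can produce heavy tails [Kesten 1973, Gürbüzbalaban et al. 2021]. The closest results in that regime are the tail asymptotics and stable laws of Guivarc'h and Le Page [2016] and Gao et al. [2015]. They assume invertible matrices, strong irreducibility, proximality and a negative Lyapunov exponent. Any of these can fail for an LS problem.

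The order of activation has also been studied. Markov orders generally leave a bias [Huo et al. 2023]. Permutation-based methods improve on $t^{-1/2}$, using steps that shrink with time or with the horizon, or orders adapted to the data [Gürbüzbalaban et al. 2019, Rajput et al. 2022, Lu et al. 2022]. In Markov chain simulation, equidistributed inputs give consistency [Chen et al. 2011], and improved error bounds under strong contraction and bounded variation [Liu 2023]. Methods that feed stored sensor variables back into the update can converge linearly [Mao et al. 2020], but they change the recursion.

Here the recursion and the averages of You et al. [2014] are kept as they are. Our first contribution is the exact relation between step size and almost sure rate under i.i.d. activation. Its converse part needs only that each sensor is dispensable and that the measurements avoid a null set. It covers singular updates and the critical step size itself. The admissible range can exceed the mean-square range by a factor proportional to the number of sensors.

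Our second contribution concerns other activations. We construct one that removes the $t^{-1/2}$ barrier throughout the mean-square range, including step sizes at which individual updates expand. For $\alpha<2/\max_i\|H_i\|^2$, we characterize the sequences that work for all problems. Given also a bound on the contraction of one sweep, we prove matching upper and lower bounds of order $(\log t)/t$.

Section 2 sets up the problem, and Section 3 introduces the algorithm and the thresholds. Sections 4 and 5 treat i.i.d. and general activation, respectively. Section 6 concludes.

## 2. PROBLEM FORMULATION

There are $N\ge2$ sensors. Sensor $i\in\mathcal V=\{1,\dots,N\}$ holds a matrix $H_i\in\mathbb R^{m\times n}$ and a measurement $y_i\in\mathbb R^m$. Put
$$M_i=H_i^\top H_i,\qquad \mathcal H=\frac1N\sum_i M_i,\qquad L=\max_i\|M_i\|.$$
Throughout, $\mathcal H$ is positive definite. Every sensor seeks the LS estimate
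$$\widehat\theta^*=(N\mathcal H)^{-1}\sum_iH_i^\top y_i .$$

A *problem* consists of $m$, $n$, the data $(H_i,y_i)$ and a step size $\alpha>0$. Norms are Euclidean or spectral. Unless stated otherwise, $C$ and $c$ are positive constants that may depend on the problem and on the exponents in use.

The following condition is needed only for the converse in Theorem 4.

**Assumption 1.** For every $i$, the matrix $\sum_{j\ne i}M_j$ is positive definite.

## 3. INCREMENTAL LS AND ITS THRESHOLDS

Let $s(t)$ be the sensor active at time $t$. Write $\xi_i(t)=1_{\{s(t)=i\}}$ and $m_i(t)=\sum_{k<t}\xi_i(k)$. The algorithm is
$$\widehat\theta_0(t+1)=\widehat\theta_0(t)+\alpha H_{s(t)}^\top\big(y_{s(t)}-H_{s(t)}\widehat\theta_0(t)\big),\qquad\widehat\theta_0(0)=0, \tag{1}$$
$$\widehat\theta_i(t)=\frac1{m_i(t)}\sum_{k<t}\xi_i(k)\widehat\theta_0(k), \tag{2}$$
with $\widehat\theta_i(t)=0$ while $m_i(t)=0$.

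Set $A_j=I-\alpha M_j$ and $B_j=\alpha H_j^\top(y_j-H_j\widehat\theta^*)$. The error $e(t)=\widehat\theta_0(t)-\widehat\theta^*$ satisfies
$$e(t+1)=A_{s(t)}e(t)+B_{s(t)},\qquad \sum_jB_j=0. \tag{3}$$
Once $m_i(t)>0$, the error of sensor $i$ is $S_i(t)/m_i(t)$, where
$$S_i(t)=\sum_{k<t}\xi_i(k)e(k).$$

A word $w=w_1\cdots w_l$ over $\mathcal V$ acts on the error by $\Phi_wx=A_wx+X_w$, where
$$A_w=A_{w_l}\cdots A_{w_1},\qquad X_w=\sum_{k=1}^lA_{w_l}\cdots A_{w_{k+1}}B_{w_k}. \tag{4}$$
Let $\mathbb E_l$ denote the average over all words of length $l$. By (3), $\mathbb E_lX_w=0$. For $p\ge1$ define
$$\Lambda_p(\alpha)=\lim_{l\to\infty}\big(\mathbb E_l\|A_w\|^p\big)^{1/l},\qquad \alpha_p=\sup\{\alpha>0:\Lambda_p(\alpha)<1\}. \tag{5}$$
By submultiplicativity, the limit exists and equals the infimum over $l$.

**Lemma 2.** For $\alpha>0$, we have $\Lambda_p(\alpha)<1$ if and only if $\alpha<\alpha_p$. In that case $\alpha<\alpha_q$ for all $q>p$ close enough to $p$. Moreover,
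$$2/L\le\alpha_p\le2/\lambda_{\max}(\mathcal H).$$

**Proof.** The set $\{\alpha>0:\Lambda_p(\alpha)<1\}$ is open, because $\Lambda_p$ is an infimum of continuous functions.

Suppose that $\Lambda_p(\alpha)<r<1$, and let $0<\lambda<1$. The matrix $I-\lambda\alpha M_j$ is the mean of a random matrix equal to $A_j$ with probability $\lambda$ and to $I$ otherwise. By Jensen's inequality, the $p$-th moment of a product of length $l$ at step size $\lambda\alpha$ is at most
$$\sum_k\binom lk\lambda^k(1-\lambda)^{l-k}\,\mathbb E_k\|A_w\|^p\le C(1-\lambda+\lambda r)^l.$$
Hence the set is an interval starting at zero. The second claim follows from $\Lambda_q\le\Lambda_p\max(1,\max_j\|A_j\|)^{q-p}$.

If $\alpha<2/L$, then $\|A_jx\|\le\|x\|$, with equality only when $M_jx=0$. Therefore $\|A_N\cdots A_1\|<1$ and $\mathbb E_N\|A_w\|^p<1$, which gives the lower bound. The upper bound follows from $\mathbb E_l\|A_w\|^p\ge\|I-\alpha\mathcal H\|^{lp}$. ∎

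**Remark 3.** The thresholds depend only on the observation matrices and are nonincreasing in $p$. The value $\alpha_2$ is the limit of mean-square stability. For $n=1$, we have $\Lambda_p(\alpha)=N^{-1}\sum_j|1-\alpha M_j|^p$.

## 4. CONVERGENCE ANALYSIS UNDER I.I.D. ACTIVATION

The first result shows that the thresholds (5) determine the rate of each sensor.

**Theorem 4.** Let $s(t)$ be i.i.d. and uniform on $\mathcal V$, and let $1\le p<2$.

(a) If $\alpha<\alpha_p$, then for all measurements and every $i$,
$$t^{1-1/p}\big(\widehat\theta_i(t)-\widehat\theta^*\big)\to0 \tag{6}$$
almost surely and in $L^p$.

(b) Under Assumption 1, there is a finite union $\mathcal Z$ of proper subspaces of $\mathbb R^{Nm}$, depending only on the $H_j$, with the following property. If $(y_1,\dots,y_N)\notin\mathcal Z$ and $\alpha\ge\alpha_p$, then for every $i$ the event (6) has probability zero.

**Remark 5.** For $p=1$, part (a) gives both conclusions of You et al. [2014], with their unspecified bound on the step size replaced by $\alpha_1$. Under the conditions of (b), no larger bound is possible and the endpoint fails. Their original recursion therefore converges almost surely to $\widehat\theta^*$ at the sensors exactly when $\alpha<\alpha_1$.

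**Example 6.** Let $m=n=1$, $M_1=\dots=M_{N-1}=1$ and $M_N=N/2$. For $\alpha\ge1$ all $A_j$ are nonpositive, so $\Lambda_1(\alpha)=\alpha\mathcal H-1$. Thus
$$\alpha_1=\frac2{\mathcal H}>\frac43,\qquad \alpha_2=\frac{2\sum_jM_j}{\sum_jM_j^2}\le\frac{12}N.$$
The sensors converge for every step size at which centralized gradient descent on the averaged loss is contractive. Mean-square stability covers only a fraction $O(1/N)$ of that range.

Two lemmas are needed for the converse. Since the $M_j$ are symmetric, $\mathbb R^n$ is an orthogonal sum of minimal nonzero subspaces invariant under all of them. Fix such a decomposition and call its summands *components*. When working on a component, we restrict matrices to it and project vectors onto it. This preserves (3).

The next proof uses an extremal norm as in Protasov [2008], and the change of measure familiar from Kesten [1973] and Guivarc'h and Le Page [2016].

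**Lemma 7.** Suppose that $\Lambda_p\ge1$ on a component $\mathcal W$. Then either every $A_j$ is orthogonal on $\mathcal W$, or there is $C$ such that, on $\mathcal W$ and for uniform i.i.d. letters,
$$\mathbb P\Big\{\max_{l\le C\log u}\|A_{s(0)\cdots s(l-1)}\|\ge u\Big\}\ge\frac{u^{-p}}C\qquad(u\ge2). \tag{7}$$

**Proof.** For a seminorm $f$ on $\mathcal W$, define the seminorm
$$Tf(x)=\Big(\frac1N\sum_jf(A_jx)^p\Big)^{1/p}.$$
The seminorms whose values on a fixed basis sum to one form a compact convex set, in the topology of uniform convergence on the unit ball. Apply Schauder's theorem to the normalization of $f+Tf$. It yields a nonzero $f$ and $\Lambda\ge0$ with $(Tf)^p=\Lambda f^p$.

The kernel of $f$ is invariant, so $f$ is a norm. Since $\mathbb E_lf(A_wx)^p=\Lambda^lf(x)^p$, equivalence of norms gives $\Lambda=\Lambda_p\ge1$.

For $f(x)=1$, let $\mathbb Q_x$ be the law on sequences under which a prefix $w$ of length $l$ has probability
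$$(N\Lambda)^{-l}f(A_wx)^p. \tag{8}$$
Given that prefix, the remaining letters have law $\mathbb Q_{x'}$, where $x'=A_wx/f(A_wx)$.

Let $h_l(x)$ be the $\mathbb Q_x$-mean of $\log f(A_wx)^p$ over prefixes of length $l$. It equals $l\log\Lambda$ plus the relative entropy of (8) with respect to the uniform law. So $h_l$ is continuous, nonnegative and nondecreasing in $l$.

Suppose that every $h_l$ has a zero. By compactness they have a common zero $x$, and then $f(A_wx)=1$ for all $w$. The vectors with bounded orbits form an invariant subspace containing $x$, so this subspace is $\mathcal W$. By symmetry of the $A_j$, it follows that $\|A_j\|\le1$.

Let $v$ have least Euclidean norm in the closure of the orbit of $x$. Then $v\ne0$ and $\|A_wv\|=\|v\|$ for all $w$. The vectors with this property form the invariant subspace $\bigcap_w\ker(I-A_w^\top A_w)$, which must be $\mathcal W$. Hence all $A_j$ are orthogonal.

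Otherwise, $h_l\ge\delta>0$ on the whole unit sphere of $f$, for some $l$. Fix $x$ and let $Z_k=\log f(A_wx)^p$, where $w$ is the prefix of length $kl$. Under $\mathbb Q_x$, the process $Z_k-\delta k$ is a submartingale whose increments are bounded above.

Choose $c_0\ge1$ with $f(Fx)\le c_0\|F\|$ for all matrices $F$. Let $\tau$ be the first $k$ with $Z_k\ge p\log(c_0u)$. Optional stopping at $\tau\wedge k$ gives
$$\delta\,\mathbb E_{\mathbb Q_x}\tau\le p\log(c_0u)+C.$$
Thus $\tau\le C\log u$ with $\mathbb Q_x$-probability at least $1/2$. Every stopped word has $\|A_w\|\ge u$ and $f(A_wx)\le Cu$. By (8), its uniform probability is at least $cu^{-p}$ times its $\mathbb Q_x$-probability. Summing over these words proves (7). ∎

**Lemma 8.** Suppose that some $B_j$ is nonzero on a component $\mathcal W$. There are $l_0$ and $c>0$ such that, on $\mathcal W$,
$$\max_{|v|\le l_0}\|\Phi_w\Phi_vx\|\ge c\|A_w\|\qquad\text{for all } x \text{ and all words } w.$$

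**Proof.** Consider finite combinations $\Psi=\sum_vc_v\Phi_v$, and call $\sigma=\sum_vc_v$ their mass. Appending the letter $j$ to every word replaces $\Psi$ by $A_j\Psi+\sigma B_j$ and preserves the mass.

The average of $\Phi_v$ over words of length $l$ is the linear map $(I-\alpha\mathcal H)^l$, with mass one. Since $1$ is not an eigenvalue of $I-\alpha\mathcal H$, the Cayley–Hamilton theorem gives a combination of mass one that equals the zero map.

Append $j$ to this combination and subtract the original. The result is the constant map $B_j$, with mass zero. Appending further letters gives every constant map $A_{w'}B_j$, again with mass zero. These vectors span a nonzero invariant subspace, hence all of $\mathcal W$.

So each vector $b$ of an orthonormal basis can be written as $b=\sum_vc_v\Phi_vx$, with finitely many coefficients that sum to zero and do not depend on $x$. Then $A_wb=\sum_vc_v\Phi_w\Phi_vx$, and the claim follows. ∎

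**Proof of Theorem 4:**

Put $G=(N\mathcal H)^{-1}$. Summing (3) gives
$$S_i(t)=\sum_{k<t}d_k+\alpha^{-1}G\big(e(0)-e(t)\big), \tag{9}$$
where
$$d_k=\big(\xi_i(k)I-GM_{s(k)}\big)e(k)+\alpha^{-1}GB_{s(k)}.$$
The $d_k$ are martingale differences, because $G\mathcal H=I/N$ and $\sum_jB_j=0$.

(a) Choose $q\in(p,2]$ with $\alpha<\alpha_q$. By (4) and Minkowski's inequality, $e(k)$ and $d_k$ are bounded in $L^q$. Burkholder's inequality then gives, for deterministic $c_k$,
$$\mathbb E\Big\|\sum_kc_kd_k\Big\|^q\le C\sum_k|c_k|^q.$$
Taking $c_k=(k+1)^{-1/p}$ shows that $\sum_kc_kd_k$ converges almost surely. By Kronecker's lemma, $\sum_{k<t}d_k=o(t^{1/p})$.

Also $\sum_{t\ge1}t^{-q/p}\mathbb E\|e(t)\|^q<\infty$, so $e(t)=o(t^{1/p})$ almost surely. Since $m_i(t)/t\to1/N$, (9) gives (6) almost surely.

Taking $c_k=1$ for $k<t$ shows that $S_i(t)$ has $L^q$ norm $O(t^{1/q})$. This gives the $L^p$ claim on the event $m_i(t)\ge t/(2N)$. The complementary event has exponentially small probability, and on it the error is at most $\|S_i(t)\|+\|\widehat\theta^*\|$. Hölder's inequality finishes the proof of (a).

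(b) For a component $\mathcal W$, consider the linear map that sends the measurements to the projections of $B_1/\alpha,\dots,B_N/\alpha$ on $\mathcal W$. We first check that it is nonzero.

Take $0\ne x\in\mathcal W$ and $j$ with $M_jx\ne0$. Set $y_j=H_jx$ and let all other measurements be zero. Then $\widehat\theta^*=GM_jx$ is a nonzero vector of $\mathcal W$. By Assumption 1, $B_k=-\alpha M_k\widehat\theta^*\in\mathcal W$ is nonzero for some $k\ne j$.

Let $\mathcal Z$ be the union of the kernels of these maps, and take measurements outside $\mathcal Z$. If $\alpha\ge\alpha_p$, then $\Lambda_p\ge1$ on some component, since $\Lambda_p$ is the maximum of its values on the components. We work on that component and show that $S_i(t)=o(t^{1/p})$ has probability zero. Lemma 7 leaves two cases.

*Case 1: (7) holds.* Condition on the letters before a large time $t$, and let $u$ be a sufficiently large constant multiple of $t^{1/p}$. Consider the words $w$ of length at most $C\log u$ at whose end $\|A_w\|$ reaches $u$ for the first time. None is a prefix of another, and their total probability is at least $c/t$.

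By Lemma 8, each such $w$ has a word $v$ with $|v|\le l_0$ and $\|\Phi_w\Phi_ve(t)\|\ge t^{1/p}$. One choice of $v$ serves a fixed fraction of the total probability. Consider the corresponding continuations $vwi$. They show that, with conditional probability at least $c/t$, some $k\in[t,t+C'\log t)$ satisfies
$$s(k)=i,\qquad\|e(k)\|\ge t^{1/p}.$$

Repeat this trial at the times $t_{h+1}=t_h+\lceil C'\log t_h\rceil$. Since $t_h=O(h\log h)$, we have $\sum_h1/t_h=\infty$. By the conditional Borel–Cantelli lemma, almost surely
$$\|S_i(k+1)-S_i(k)\|\ge(k/2)^{1/p}$$
for infinitely many $k$. This excludes $S_i(t)=o(t^{1/p})$.

*Case 2: all $A_j$ are orthogonal.* Then $A_j^2=I$. Since $B_j$ lies in the range of $I-A_j$, we get $A_jB_j=-B_j$.

Let $\Pi_k=A_{s(0)\cdots s(k-1)}$. The process $\Pi_k^\top e(k)$ is a martingale with bounded increments $-\Pi_k^\top B_{s(k)}$. With $\sigma^2=N^{-1}\sum_j\|B_j\|^2>0$, it follows that
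$$\mathbb E\|e(k)\|^2=\|e(0)\|^2+\sigma^2k,\qquad \mathbb E\|e(k)\|^4\le C(\|e(0)\|^4+k^2).$$
By Assumption 1, the letters $j\ne i$ alone give $\mathbb E\|d_k\|^2\ge c\,\mathbb E\|e(k)\|^2-C$. Orthogonality of the $d_k$ and Burkholder's inequality now yield
$$\mathbb E\Big\|\sum_{k<t}d_k\Big\|^2\ge ct^2,\qquad\mathbb E\Big\|\sum_{k<t}d_k\Big\|^4\le Ct^4.$$
For every initial error these bounds hold for all large $t$, with $c$ and $C$ independent of the initial error.

Since $e(t)/t\to0$ in probability, the Paley–Zygmund inequality and (9) give $\mathbb P\{S_i(t)/t\to0\}\le1-c$ for every initial error. By the Markov property, the same bound holds conditionally on any finite past. Lévy's zero–one law shows that the probability is zero. As $o(t^{1/p})$ implies $o(t)$, the proof is complete. ∎

## 5. CONVERGENCE ANALYSIS UNDER GENERAL ACTIVATION

We now treat the activation as a design variable. A sequence over $\mathcal V$ is *normal* if every word $w$ occurs in it with limiting frequency $N^{-|w|}$.

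**Theorem 9.** The following statements hold for algorithm (1)–(2).

(a) A fixed sequence gives $\widehat\theta_i(t)\to\widehat\theta^*$ for all $i$ and all problems with $\alpha<2/L$ if and only if it is normal.

(b) Let $g\ge1$ be nondecreasing and unbounded. There is a random activation, depending only on $N$ and $g$, such that for every problem, every $i$ and every $p\ge1$, almost surely
$$\|\widehat\theta_i(t)-\widehat\theta^*\|=\begin{cases}o(t^{-1+1/p})&\text{if }\alpha<\alpha_p,\\[2pt] O\big(g(t)(\log t)/t\big)&\text{if }\alpha<2/L.\end{cases}$$

(c) Let $0\le\rho<1$. There is a random activation, depending only on $N$ and $\rho$, such that every sensor almost surely has error $O((\log t)/t)$ in every problem with $\alpha<2/L$ and $\|A_N\cdots A_1\|\le\rho$.

(d) For every activation chosen independently of the problem, and every $i$, there is a scalar problem with $\alpha<2/L$ and $A_N\cdots A_1=0$ such that almost surely
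$$\limsup_{t\to\infty}\frac t{\log t}\,|\widehat\theta_i(t)-\widehat\theta^*|>0.$$

**Remark 10.** (a) You et al. [2014] propose passing the vector only between neighbors as future work. A normal sequence contains every pair of sensors consecutively. So on an incomplete graph, no route that updates at every hop makes (1)–(2) correct for all problems. If sensors may relay the vector without updating it, Theorem 9 applies on any connected graph, with $t$ counting updates.

(b) The activations in (b) and (c) require a shared schedule. Their error constants depend on the problem and the realization, and may be very large. There is no conflict with the $t^{-1/2}$ lower bound of Epperly et al. [2024], in which the number of rows is unrestricted.

Three lemmas precede the proof. For $U\subseteq\mathcal V$, let $P_U$ be the orthogonal projector onto $\bigcap_{j\in U}\ker M_j$. Let $z^*$ list the entries of all $A_j$, $B_j$ and $P_U$, and let $z$ list independent complex variables in their place. Formula (4) defines polynomials $A_w(z)$ and $X_w(z)$.

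These polynomials need not be bounded near $z^*$ uniformly in $w$, so we replace them by others that are. Boundedness at $z^*$ itself is due to Meshulam [1996] in the case of projections.

**Lemma 11.** There are real polynomial maps $Y_w(z)$, depending only on $N$, $n$ and $w$, with the following property. For every problem with $\alpha<2/L$, we have $Y_w(z^*)=X_w$, and the $Y_w$ are uniformly bounded on a complex neighborhood of $z^*$. In particular, $e(t)$ is bounded under any activation.

**Proof.** For $j\in U$ we have $A_jP_U=P_UA_j=P_U$ and $P_UB_j=0$.

We first find $\rho_U<1$ such that $\|A_w-P_U\|\le\rho_U$ whenever $U$ is the set of letters of $w$. We use induction on $|U|$, the empty set being trivial.

The word begins with $uj$, where $u$ has letter set $U'=U\setminus\{j\}$. By induction, $A_u$ belongs to the compact set of matrices $F$ with
$$FP_{U'}=P_{U'}F=P_{U'},\qquad\|F-P_{U'}\|\le\rho_{U'}.$$
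Each such $F$ has norm at most one, and $\|A_jFx\|=\|x\|$ forces $x=P_Ux$. Hence $\|A_jF-P_U\|<1$, uniformly by compactness. The remaining letters cannot increase this norm. This gives $\rho_U$.

Next define polynomials $Q_w$ and $Y_w$ by induction on the size of the letter set. For the empty word put $Q=I$ and $Y=0$. If $w$ has letter set $U$, split it greedily as
$$w=(u_1j_1)\cdots(u_hj_h)\,u,$$
where each bracket is a shortest segment containing all of $U$, and $u$ omits a letter of $U$. Treating $A_j$, $B_j$ and $P_U$ as variables, put
$$R_l=A_{j_l}Q_{u_l}-P_U,\qquad Z_l=A_{j_l}Y_{u_l}+B_{j_l},$$
$$Q_w=Q_u(P_U+R_h\cdots R_1),\qquad Y_w=Y_u+Q_u\sum_{l=1}^hR_h\cdots R_{l+1}Z_l.$$
At $z^*$ we have $P_UR_l=R_lP_U=0$ and $P_UZ_l=0$. Therefore $Q_w(z^*)=A_w$ and $Y_w(z^*)=X_w$.

Suppose that the polynomials for smaller letter sets are uniformly bounded near $z^*$. Then so are all $R_l$ and $Z_l$. By Cauchy's estimates, the $R_l$ are uniformly Lipschitz on a smaller neighborhood. Since $\|R_l(z^*)\|\le\rho_U$, shrinking it once more gives $\|R_l\|\le(1+\rho_U)/2$. A geometric series now bounds $Q_w$ and $Y_w$. There are finitely many sets $U$, so one neighborhood serves them all. ∎

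The next statement is a form of the balancing theorem of Beck [1981, 2017]. We include a pigeonhole proof, without trying to optimize the exponent.

**Lemma 12.** Any finite sequence $v_1,v_2,\dots\in[-1,1]^{\mathbb N}$ has signs $\varepsilon_b$ such that
$$\Big|\sum_{b\le J}\varepsilon_bv_b(k)\Big|\le Ck^8\qquad\text{for all }J\text{ and }k\ge1,$$
where $C$ is absolute.

**Proof.** Put $K_0=256$ and $K_{h+1}=K_h^2$. At level $h$ we have a sequence of vectors whose $k$-th coordinates are bounded by $a_h(k)$. Level zero is the given sequence, with $a_0=1$.

Write $K=K_h$ and feed the vectors into a buffer in order. When the buffer holds $K^2$ vectors, consider their $2^{K^2}$ subset sums. In each coordinate $k\le K$, cut the possible range into $4K^6$ intervals of length $a_h(k)/(2K^4)$. Since $(4K^6)^K<2^{K^2}$, two subset sums lie in the same cell.

Their difference assigns signs to a nonempty group of buffered vectors. Remove this group and pass its signed sum to level $h+1$. We may therefore take
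$$a_{h+1}(k)=\begin{cases}a_h(k)/(2K_h^4),&k\le K_h,\\ K_h^2\,a_h(k),&k>K_h.\end{cases}$$

Each level has fewer vectors than the previous one, so the process ends. Give leftover vectors the sign $+$, and multiply signs down through the groups.

A partial sum at level $h$ equals a partial sum at level $h+1$ plus at most $K_h^2$ signed buffered vectors. So the required bound is $\sum_hE_h$, where $E_h=K_h^2a_h(k)$.

Let $h_0$ be the first level with $k\le K_{h_0}$. For $h<h_0$ we have $E_{h+1}=K_h^4E_h$, and induction gives $E_{h_0}\le K_{h_0}^4$. For $h\ge h_0$ we have $E_{h+1}\le E_h/2$. Thus $\sum_hE_h\le3K_{h_0}^4\le3\max(256,k^2)^4$. ∎

**Lemma 13.** Let $T\ge\ell$, and let $\varphi_k:\mathcal V^\ell\to[-1,1]$ for $k\ge1$. There is a random word of length $T$ in which every window of $\ell$ consecutive letters is uniformly distributed, and every realization satisfies
$$\Big|\sum_{W}\big(\varphi_k(W)-\mathbb E_\ell\varphi_k\big)\Big|\le C\ell k^8\qquad(k\ge1,\ t\le T).$$
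The sum is over the windows contained in the first $t$ letters, and $C$ is absolute.

**Proof.** We first prove a selection principle, using the binary rounding of Lovász et al. [1986]. Let $\Omega$ be finite, and let $v_b:\Omega\to[-1,1]^{\mathbb N}$ for finitely many $b$. We claim that there are random $\omega_b$, each uniform on $\Omega$, such that every partial sum of the $v_b(\omega_b)$ is surely within $Ck^8$ of its mean in coordinate $k$.

Start with probability vectors $\pi_b$ on $\Omega$ whose entries are multiples of $2^{-h}$, where $h\ge1$. For each $b$, the entries that are odd multiples are even in number, so pair them. List the vectors $(v_b(\omega)-v_b(\omega'))/2$ of all pairs in order of $b$.

Take their signs from Lemma 12, and multiply all of them by one fair random sign. Transfer mass $2^{-h}$ within each pair in the indicated direction. The entries become multiples of $2^{1-h}$ and keep their expectations. The partial sums of $\sum_\omega\pi_b(\omega)v_b(\omega)$ change by at most $2^{1-h}Ck^8$ in coordinate $k$.

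Repeating this step produces point masses, with total change $O(k^8)$. Finally, let the initial vectors tend to the uniform distribution, and take a subsequential limit of the resulting laws on the finite set of selections. This proves the claim.

Now build the word from an odd number of blocks $u_b\in\mathcal V^\ell$, and truncate it to length $T$. Let $F(u,u')$ be the sum of the centered vectors $(\varphi_k-\mathbb E_\ell\varphi_k)_k$ over the $\ell$ windows of $uu'$ that end in $u'$. Its coordinates are bounded by $2\ell$, and its mean is zero. Let $F^-(u)$ and $F^+(u)$ be the averages of $F(u,u')$ and $F(u',u)$ over $u'$.

First apply the claim, after rescaling, to choose the odd blocks so as to balance $F^-+F^+$. Given these blocks, choose the even blocks so as to balance
$$F(u_{b-1},u_b)+F(u_b,u_{b+1})$$
around its mean $F^-(u_{b-1})+F^+(u_{b+1})$.

Adding the two estimates proves the bound, up to a bounded number of boundary blocks that cost $O(\ell)$. Each odd block is uniform, and each even block is uniform given all odd blocks. Hence every pair of adjacent blocks, and so every window, is uniform. ∎

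**Proof of Theorem 9:**

(a) Suppose that the sequence is normal. If $w$ consists of the $l$ letters before time $k$, then $e(k)=X_w+A_we(k-l)$. Since $e$ is bounded and $\mathbb E_lX_w=0$,
$$\limsup_t\|S_i(t)\|/t\le C\,\mathbb E_l\|A_w\|.$$
The right side tends to zero with $l$ by Lemma 2. Also $m_i(t)/t\to1/N$, so the estimates converge.

Conversely, suppose that they converge for every problem. Take any subsequence of times along which each word $w$ has a limiting frequency $\nu(w)$. Given symmetric matrices $A_j$ of norm less than one and vectors $b_j$, choose
$$\alpha=1,\qquad H_j=(I-A_j)^{1/2},\qquad y_j=H_j^{-1}b_j.$$
Then $\alpha<2/L$, and (1) becomes $\widehat\theta_0(k+1)=A_{s(k)}\widehat\theta_0(k)+b_{s(k)}$.

The time average of $\widehat\theta_0$ is a convex combination of the $\widehat\theta_i$, so it tends to $\widehat\theta^*$. Expanding both in geometrically convergent series gives
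$$\sum_{j,w}\big(\nu(jw)-N^{-|w|-1}\big)A_wb_j=0.$$
Scaling all $A_j$ by a common factor shows that the terms of each length sum to zero separately, for arbitrary symmetric $A_j$.

Fix a letter $j$ and a word $v$ of length $l$. Let $x_0,\dots,x_l$ be an orthonormal basis. Set $b_j=x_0$, let the other vectors $b_{j'}$ be zero, and put
$$A_a=\sum_{h:\,v_h=a}\big(x_hx_{h-1}^\top+x_{h-1}x_h^\top\big).$$
For $|w|=l$ we have $x_l^\top A_wx_0=1_{\{w=v\}}$. Hence $\nu(jv)=N^{-l-1}$. Every subsequential limit of the frequencies is uniform, so the sequence is normal.

(b), (c) *Test functions.* Let $\gamma$ specify a dimension $n$, a polynomial family $F\in\{X,Y\}$, a rational center $z_0$, a rational radius $\delta>0$, a sensor $i$ and a coordinate. Write
$$F_w(z_0+\delta\zeta)=\sum_\beta c_\beta(w)\zeta^\beta,\qquad\Gamma(w)=\sup_{\|\zeta\|_\infty\le1}\|F_w(z_0+\delta\zeta)\|,$$
where $\zeta$ is complex. For an integer $h\ge0$ and a multi-index $\beta$, define a function of the word $wj$ as the specified coordinate of
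$$1_{\{j=i\}}\,1_{\{\Gamma(w)\le2^h\}}\,2^{-h}c_\beta(w).$$
By Cauchy's estimates, its values lie in $[-1,1]$. Add to these the $N$ functions $1_{\{j=i\}}$.

For each $\gamma$, order the pairs $(h,\beta)$ by $h+|\beta|$, and merge the countably many lists diagonally. The function labeled $(\gamma,h,\beta)$ then has index at most $C_\gamma(1+h+|\beta|)^{C_\gamma}$. The resulting list depends only on $N$.

*The activation.* Let $\mu_r$ be nondecreasing positive integers, and put
$$\ell_r=2^r\mu_r,\qquad T_r=\ell_r2^{2^r}\qquad(r\ge1).$$
Stage $r$ is the random word of Lemma 13 with length $T_r$, window length $\ell_r$ and the above test functions. Different stages are independent.

For (b), take $\mu_r=\lfloor\min\{r,g(2^{2^{r-1}})\}\rfloor$. For (c), take a constant $\mu_r=\mu$, specified below.

If $t$ lies in stage $r\ge2$, write $\ell(t)=\ell_r$. Then $2^{2^{r-1}}\le t\le2T_r$. In (b), $\ell(t)$ is therefore both $O(g(t)\log t)$ and $O(\log^2t)$. In (c), it is $O(\log t)$. In both cases $\sum_{r'\le r}\ell_{r'}\le2\ell(t)$.

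Call a time $k$ in stage $r$ *regular* if the window of length $\ell_r$ ending at $k$ lies within that stage. Write this window as $w(k)s(k)$. There are $O(\ell(t))$ irregular times before $t$. The functions $1_{\{j=i\}}$ thus give
$$m_i(t)=t/N+O(\ell(t)).$$

Every neighborhood of $z^*$ contains a polydisc with rational center and radius such that $\|z^*-z_0\|_\infty\le\delta/2$. For such a polydisc, put $\zeta=(z^*-z_0)/\delta$. Multiply the bounds of Lemma 13 by $2^h|\zeta^\beta|\le2^{h-|\beta|}$, and sum over $\beta$ and over the stages. Since $F_w(z^*)=X_w$ has mean zero, we obtain, for all $t$ and $h$,
$$\Big\|\sum_{\substack{k<t\\k\text{ regular}}}\xi_i(k)X_{w(k)}1_{\{\Gamma(w(k))\le2^h\}}\Big\|\le C\ell(t)2^h(1+h)^C+t\sup_l\mathbb E_l\big[\Gamma\,1_{\{\Gamma>2^h\}}\big]. \tag{10}$$
We will combine this with
$$e(k)=X_{w(k)}+A_{w(k)}\,e(k-|w(k)|). \tag{11}$$

*The range $\alpha<2/L$.* Take $F=Y$ and a polydisc inside the neighborhood of Lemma 11. Then $\Gamma$ is bounded. For a fixed large $h$, all indicators on the left of (10) equal one, and the right side is $O(\ell(t))$.

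Suppose that $\|A_N\cdots A_1\|\le\rho<1$, and put $\lambda=1-(1-\rho)N^{-N}$. Splitting a word into segments of length $N$ gives $\mathbb E_l\|A_w\|\le\lambda^{\lfloor l/N\rfloor}$. Since the windows are uniform,
$$\mathbb E\sum_{k\text{ regular}}\|A_{w(k)}\|\le\sum_rT_r\lambda^{\ell_r/N-1}.$$
In (b), this is finite for every $\rho<1$, because $\mu_r\to\infty$. In (c), it is finite if we choose $\mu$ with $\lambda^{\mu/N}\le1/4$.

Since $e$ is bounded, the last terms in (11) are almost surely summable over regular times, and the irregular times contribute $O(\ell(t))$. Hence $S_i(t)=O(\ell(t))$. This proves (c) and the second bound in (b).

*The range $\alpha<\alpha_p$.* Choose $p<q<q'$ with $\alpha<\alpha_{q'}$, and choose $l$ with $\mathbb E_l\|A_w\|^{q'}<1$. By continuity, this inequality persists when $\|A_w\|$ is replaced by its supremum over a small polydisc containing $z^*$.

These suprema are submultiplicative, so their $L^{q'}$ norms decay geometrically in the word length. Taking $F=X$, formula (4) gives $\sup_l\mathbb E_l\Gamma^{q'}<\infty$.

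For an irregular time $k$ in stage $r\ge2$, let $w(k)$ be the preceding $\ell_{r-1}$ letters. This word is also uniform, because the stages are independent. Thus (11) holds at all large times, with $w(k)$ uniform and $|w(k)|/\log k\to\infty$.

By Markov's inequality and the Borel–Cantelli lemma, almost surely
$$\Gamma(w(k))\le k^{1/q},\qquad\|A_{w(k)}\|\le k^{-2}$$
for all large $k$. Induction in (11) gives $e(k)=O(k^{1/q})$. Since $q>1$, the last terms in (11) are summable.

Choose $h$ with $t^{1/q}\le2^h<2t^{1/q}$. For large $t$, all indicators on the left of (10) equal one. The last term of (10) is at most $Ct\,2^{h(1-q')}=O(t^{1/q})$, and the irregular times contribute $O(\ell(t)t^{1/q})$. Therefore
$$S_i(t)=O\big(t^{1/q}(\log t)^C\big)=o(t^{1/p}),$$
which completes (b).

(d) For $0<a<1$, take $\alpha=1$ and $H_i=y_i=\sqrt{1-a}$. For $j\ne i$, take $H_j=1$ and $y_j=0$. Then $L=1$ and $A_N\cdots A_1=0$. Moreover,
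$$\widehat\theta^*=\frac{1-a}{N-a},\qquad\widehat\theta_0(k)=1-a^{R(k)},$$
where $R(k)$ is the number of consecutive letters $i$ immediately before time $k$.

Fix an activation sequence, and let $D(t)$ be the length of the longest run of $i$ among its first $t$ letters.

Suppose first that $\liminf_tD(t)/\log t=0$. The function
$$\psi_t(a)=(N-a)\big(\widehat\theta_i(t)-\widehat\theta^*\big)$$
is a polynomial of degree at most $D(t)+1$. It satisfies $\psi_t(N)=N-1$, and $|\psi_t|\le N$ on $[0,1]$. For every complex $z\ne N$,
$$\int_0^1\log|a-z|\,da-\log|N-z|\ge-C.$$
Indeed, the left side is continuous, tends to zero at infinity and tends to $+\infty$ at $N$. Factoring $\psi_t$ therefore gives
$$\int_0^1\log\frac N{|\psi_t(a)|}\,da\le C\big(D(t)+1\big).$$
The integrand is nonnegative. Divide by $\log t$ and apply Fatou's lemma. For almost every $a$, it follows that the error exceeds $t^{-1/2}$ infinitely often.

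Otherwise, $D(t)\ge c\log t$ for all large $t$. During a run of length $D$, the sum $S_i$ increases by at least
$$D(1-\widehat\theta^*)-\frac1{1-a}.$$
So $|S_i(t')|\ge c'\log t$ at one of its endpoints $t'\le t$. Since $|S_i(t')|\le t'$, these endpoints tend to infinity. Since $m_i(t')\le t'$, the error there is at least $c'(\log t')/t'$.

For every sequence, the conclusion thus holds for almost every $a$. By Fubini's theorem, for a random activation there is a fixed $a$ for which it holds almost surely. ∎

## 6. CONCLUSION

Under uniform i.i.d. activation and Assumption 1, and for almost all measurements, the averaged incremental LS algorithm converges almost surely to the LS estimate exactly when $\alpha<\alpha_1$. For $1\le p<2$, the threshold $\alpha_p$ decides in the same way whether its error is $o(t^{-1+1/p})$. A designed activation attains this rate below $\alpha_p$ for all $p\ge1$.

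For $\alpha<2/L$, normality characterizes the sequences that work for all problems. Given a bound on the contraction of one sweep, $(\log t)/t$ is the optimal rate of a data-independent activation.

Two questions remain open. One is whether the arbitrarily slow factor $g$ can be removed when no such bound is given. The other is whether the exponents in Theorem 9(b) are optimal among all data-independent activations when $\alpha>2/L$.
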